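\documentclass{article}
\usepackage[margin=1.5in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Grad}{\mathrm{Grad}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\osc}{\operatorname{osc}}

\title{Ordered Temperatures Tame Depth:\\
The Complexity of Multilevel Entropic Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilevel entropic training, proposed by Asadi and Abbe, draws the weights of a $d$-layer net from a multi-scale Gibbs distribution, which is defined by $d$ nested marginalizations at $d$ different temperatures. Outside the Gaussian case, the known ways of simulating it have cost exponential in $d$. We show that this cost can be avoided because chaining orders the temperatures. For potentials of bounded condition number, we give a sampler whose running time is polynomial in the depth, the dimension and the inverse accuracy. Without the ordering, $2^{\Omega(d)}$ queries are needed already at condition number $2$. A similar dichotomy holds for arbitrary losses on finite weight sets. With ordered temperatures, the distribution can be sampled at any depth by a single empirical risk minimization with an efficiently computable random regularizer. Without the ordering, sampling is PSPACE-hard.
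\end{abstract}

\section{Introduction}
We study the cost of sampling the multi-scale Gibbs distribution of Asadi and Abbe \cite{AA19}. They applied chaining along the layers of a neural net, obtained a risk bound with one relative entropy for each depth, and showed that the Marginalize-Tilt (MT) algorithm describes its minimizer. Training then consists of drawing one sample from this minimizer. For two layers they proposed a Metropolis chain which runs a second chain inside each of its steps. For more layers they suggested repeating the nesting, which multiplies the cost by the length of a chain at every layer. Their later paper \cite{AA20} solves the Gaussian case in closed form. Since the method is meant for deep nets, the main question left open is whether the exponential dependence on depth is inherent.

There is reason to suspect that it is. The MT algorithm is a dynamic program with $d$ stages whose state is the entire history. A cold stage acts as a minimization and a hot stage acts as an expectation, and alternating these two operations is a standard source of hardness. However, the temperatures produced by chaining do not alternate. The temperature of layer $k$ is a tail sum of nonnegative coefficients, so it decreases with $k$. We prove that this ordering changes the complexity of the problem.

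Our main result, Theorem \ref{thm:main}, is a sampler for smooth and strongly convex potentials in $N$ dimensions. For every fixed condition number $\kappa$, it reaches total variation error $\epsilon$ in time polynomial in $N$ and $1/\epsilon$, uniformly over the depth $d\le N$. To our knowledge, no sampler with cost polynomial in the depth was known beyond the Gaussian case. The proof rests on a formula for the score of the target distribution, in which the deeper marginalizations enter with weights that telescope when the temperatures are ordered. One can therefore draw a single level at random instead of visiting all of them. Theorem \ref{thm:lower} shows that the ordering cannot be dropped: for alternating temperatures and $\kappa=2$, every algorithm needs exponentially many queries.

For general non-convex losses, an efficient sampler would also minimize the empirical risk, which is NP-hard. The best one can hope for is then a reduction to risk minimization. Theorem \ref{thm:erm} gives such a reduction, with one call and at any depth, and Proposition \ref{prop:pspace} shows that it too depends on the ordering.

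These are statements about complexity, and the constants in our sampler are too large for practical use. The degree of the polynomial in Theorem \ref{thm:main} also grows with $\kappa$. We have not been able to decide whether a bound polynomial in both $\kappa$ and $d$ is possible.

\paragraph{Further related literature}
The same distribution describes systems coupled to several heat baths on widely separated time scales \cite{CK00,CKM19}; convergence for two baths is studied in \cite{AMM24}. Simulating such dynamics with $d$ baths requires $d$ separated scales. Exponential dependence on the number of levels also appears in the standard bounds for multistage stochastic programming \cite{SN05,LZ21} and nested Monte Carlo \cite{RCYWW18}. Multilevel estimators remove the depth from the exponent of the accuracy \cite{SW23} (see also \cite{SHK26}), but the constants in \cite{SW23} still grow exponentially with it.

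Our sampler uses multilevel Monte Carlo \cite{Giles08}, its randomized form \cite{RG15}, couplings of Langevin chains started at different times \cite{GMSVZ20}, and the analysis of Langevin algorithms with inexact gradients \cite{DK19}. The idea of feeding multilevel estimators back into their own recursion comes from multilevel Picard iteration \cite{EHJK21}. The lower bound adapts the hidden-direction method of oracle complexity \cite{NY83,CDHS20} to a tree. Theorem \ref{thm:erm} combines the random utility representation of nested logit models \cite{McF78,Car97}, which is closely related to Ruelle's cascades \cite{Rue87}, with the generator of Nisan \cite{Nis92}, used in the manner of Indyk \cite{Ind06}. For a single temperature, reductions of sampling to optimization are classical \cite{JVV86,PY11}.

\paragraph{Notation}
Logarithms are natural, and $C$ denotes a universal constant whose value may change between occurrences. We write $w_{\le k}=(w_1,\dots,w_k)$, and $\nabla_{\le k}$ and $\nabla_{>k}$ for the corresponding parts of a gradient. The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|_2$. For a random vector $Z$, let $\|Z\|\triangleq(\E|Z|^2)^{1/2}$. For a function $f$, let $\osc f\triangleq\sup f-\inf f$. The empirical risk on the training set $s$ is $L_s$, and $D(\cdot\|\cdot)$ is relative entropy. Running times on continuous spaces refer to the real number model with access to uniform and Gaussian variables.

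\section{Preliminary: The MT distribution}\label{sec:prelim}
Let $\W=\W_1\times\dots\times\W_d$, where the levels are $\W_k=\R^{N_k}$ or $\W_k=\{0,1\}^{N_k}$, and let $N\triangleq\sum_kN_k$. Integrals are sums in the second case. Given priors $Q^{(k)}$ with positive densities $q^{(k)}$, and coefficients $a_k\ge0$ with $a_d>0$, the objective of \cite{AA19} is
\begin{equation}\label{eq:objective}
\E[L_s(W)]+\sum_{k=1}^da_kD\left(P_{W_{\le k}}\middle\|Q^{(k)}\right).
\end{equation}
Define the \emph{potential} and the \emph{level temperatures} as
\[
V(w)\triangleq L_s(w)-\sum_{k=1}^da_k\log q^{(k)}(w_{\le k}),\qquad T_k\triangleq a_k+\dots+a_d .
\]
In these terms, the output of the MT algorithm has the following form.

\begin{definition}[MT distribution]
Given $V$ and $T_1,\dots,T_d>0$, define the \emph{value functions} by $V_d\triangleq V$ and
\begin{equation}\label{eq:value}
V_{k-1}(w_{<k})\triangleq-T_k\log\int e^{-V_k(w_{\le k})/T_k}\,\mathrm{d}w_k .
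\end{equation}
The \emph{MT distribution} $P^\star$ has density
\begin{equation}\label{eq:density}
p^\star(w)\triangleq\prod_{k=1}^d\exp\left(-\frac{V_k(w_{\le k})-V_{k-1}(w_{<k})}{T_k}\right),
\end{equation}
where the $k$th factor is the conditional density of $W_k$ given $W_{<k}$. The temperatures are \emph{ordered} if $T_1\ge\dots\ge T_d$.
\end{definition}

Indeed, by the chain rule, (\ref{eq:objective}) equals
\[
V_0+\sum_{k=1}^dT_k\,\E\, D\left(P_{W_k|W_{<k}}\middle\|P^\star_{W_k|W_{<k}}\right),
\]
which is minimized by $P^\star$. This identity holds for all positive level temperatures. The ordered ones are those with all $a_k\ge 0$, which is the case that arises from chaining.

We will use three elementary facts. First, splitting a level into consecutive levels with the same temperature does not change $P^\star$. Second, the map $V_k\mapsto V_{k-1}$ is monotone and commutes with adding constants, so it does not increase the oscillation of the difference of two functions. Third, the distributions with densities proportional to $e^{-f}$ and $e^{-g}$ are within $\osc(f-g)$ in total variation, because their density ratio is at least $e^{-\osc(f-g)}$.

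\section{Sampling in polynomial time}\label{sec:main}
In this section and the next two, $\W_k=\R^{N_k}$.

\begin{definition}[Conditioned potential]
A potential $V\in C^2(\R^N)$ is \emph{$\kappa$-conditioned} if $H\preceq\nabla^2V\preceq\kappa H$ everywhere, for a known positive definite matrix $H$.
\end{definition}

The matrix $H$ itself may be arbitrarily ill conditioned. In the following examples the priors are the marginals of a product of Gaussians $\mathcal N(\bar w_k,\sigma_k^2I)$. Then $\nabla^2V=\nabla^2L_s+H_0$, where $H_0$ is block diagonal with blocks $(T_k/\sigma_k^2)I$.

\begin{example}\normalfont
Take a net of any depth, linearized around $\bar w$, with Jacobians $J_1,\dots,J_n$ at the training examples. Suppose that the Hessian of the loss in the output of the net lies between $cI$ and $\kappa cI$, with $c>0$. Then $V$ is $\kappa$-conditioned with $H=H_0+\frac cn\sum_iJ_i^\top J_i$. This holds for every training set and all temperatures.
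\end{example}

\begin{example}\normalfont
Take a nonlinear net of any depth whose empirical risk, possibly non-convex, satisfies $\|\nabla^2L_s\|_2\le\beta$. If $\sigma_k^2\le T_k/(3\beta)$ for all $k$, then $V$ is $2$-conditioned with $H=\frac23H_0$.
\end{example}

We assume access to $\nabla V$ and to a starting point at which $\nabla V^\top H^{-1}\nabla V\le NT_1$. Gradient descent supplies such a point.

\begin{theorem}\label{thm:main}
Let $V$ be $\kappa$-conditioned with $\kappa\ge2$, let the temperatures be ordered, and let $\epsilon\in(0,1)$. Put $R\triangleq\min\{T_1/T_d,\,N\kappa/\epsilon\}$. There is an algorithm whose output is within $\epsilon$ of $P^\star$ in total variation, and which uses at most
\begin{equation}\label{eq:cost}
\left(\frac{N\kappa}{\epsilon}\right)^{C}\kappa^{C\min\{d,\ \kappa\log R\}}\left(1+\log\frac{T_1}{T_d}\right)
\end{equation}
gradient queries and arithmetic operations.
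\end{theorem}

The middle factor is at most $R^{C\kappa\log\kappa}$. Hence, for fixed $\kappa$, the cost is polynomial in $N$, $1/\epsilon$ and $\log(T_1/T_d)$ at every depth. If $T_1/T_d$ is also bounded, then the degree of the polynomial is universal. The next section describes the algorithm. For a complete proof, see Appendix \ref{app:sampler}.

\section{The recursive Langevin algorithm}\label{sec:alg}
Split every level into its coordinates. Write $H=A^\top A$ with $A$ lower triangular and set $x=Aw$. For fixed $w_{<k}$, the coordinate $x_k$ is an affine function of $w_k$ with constant slope, so this substitution changes the value functions only by constants. We may therefore assume that there are $N$ scalar levels, with at most $d$ distinct temperatures, and that $I\preceq\nabla^2V\preceq\kappa I$. We also round $\kappa$ up to an integer. Let $X\sim P^\star$.

\begin{lemma}\label{lem:value}
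For arbitrary positive temperatures, the following hold.
\begin{enumerate}[(a)]
\item Each $V_k$ is $1$-strongly convex, and $\nabla V_k$ is $\kappa$-Lipschitz.
\item For $j\le k$, we have $\nabla V_j(z)=\E[\nabla_{\le j}V_k(X_{\le k})\mid X_{\le j}=z]$.
\item For $j<k$ and bounded measurable $b$, we have
\[
\E\left[\partial_kV(X)\,(X_k-b(X_{<k}))\mid X_{\le j}=z\right]=T_k .
\]
\end{enumerate}
\end{lemma}

The coordinates of $X$ can be sampled one at a time once we can estimate the gradients $\nabla V_j$, so we concentrate on that task. By rescaling, assume that the temperatures after level $j$ are at most $1$, and let $\nu\triangleq\sqrt N$. Call $x\in\R^N$ \emph{$j$-centered} if $|\nabla_{>j}V(x)|\le\nu$. Any point can be $j$-centered by gradient descent on its last $N-j$ coordinates. A centered point gives a first estimate with no recursion.

\begin{lemma}\label{lem:center}
Let $x$ be $j$-centered and let $z=x_{\le j}$. Then
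\[
\E\left[|X-x|^2\mid X_{\le j}=z\right]\le4\nu^2,\qquad|\nabla V_j(z)-\nabla_{\le j}V(x)|\le2\kappa\nu .
\]
\end{lemma}

For proofs of these two lemmas, see Appendix \ref{app:value}.

Now let $\delta\triangleq2^{-15}/\kappa$, and divide the remaining levels greedily into consecutive \emph{groups}, in each of which the last temperature is at least $1-\delta$ times the first. The number of groups is logarithmic in the ratio of the extreme temperatures. A single group may contain any number of distinct temperatures, and the next lemma lets us treat all of them together.

\begin{lemma}\label{lem:group}
Let $m$ be the last index of the group containing $j+1$, and let $\mathcal I\triangleq\{j+1,\dots,m\}$. Given $X_{\le j}=z$, the density of $X_{\mathcal I}$ is proportional to $e^{-U/T_m}$, where
\begin{equation}\label{eq:U}
U(y)\triangleq V_m(z,y)-\sum_{j<k<m}c_kV_k(z,y_{\le k}),\qquad c_k\triangleq\frac{T_m}{T_{k+1}}-\frac{T_m}{T_k}.
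\end{equation}
If the temperatures are ordered, then $c_k\ge0$ and $\bar c\triangleq\sum_kc_k\le\delta$. Consequently $U$ is $\frac12$-strongly convex and $\nabla U$ is $\kappa$-Lipschitz.
\end{lemma}
\begin{proof}
Summation by parts in (\ref{eq:density}) gives (\ref{eq:U}). The weights telescope to $\bar c=1-T_m/T_{j+1}\le\delta$. By Lemma \ref{lem:value}(a), the subtracted function is convex with a $\delta\kappa$-Lipschitz gradient, and $\delta\kappa\le\frac12$.
\end{proof}

Thus all levels inside the group contribute to $\nabla U$ through the single term $\bar c\,\E[\nabla V_K]$, where $K$ is a random level with $\pr[K=k]=c_k/\bar c$. Since $\bar c$ is small, this term is needed only to a lower accuracy than the quantity being computed. To keep the resulting recursion polynomial, accurate calls must also be rare. The next two lemmas arrange this; their proofs are in Appendix \ref{app:ml}.

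Given random vectors $Z_0,Z_1,\dots$, put $Z_{-1}=0$. Let $\ML_i$ be the sum, over $0\le l\le i$, of the average of $6^{i-l}$ copies of $Z_l-Z_{l-1}$, with all copies independent.

\begin{lemma}[Multilevel averaging]\label{lem:ml}
Suppose that $\|Z-\E Z\|\le\sigma$ and $\|Z_l-Z\|\le\sigma2^{-l}$ for all $l\ge 0$. Then $\|\ML_i-\E Z\|\le6\sigma2^{-i}$. If one copy of $Z_l-Z_{l-1}$ has expected cost at most $c\,8^l$, then $\ML_i$ has expected cost at most $4c\,8^i$.
\end{lemma}

Next, let $U$ be a $\frac12$-strongly convex function of at most $N$ variables with $\kappa$-Lipschitz gradient, and let $\pi\propto e^{-U/T}$ with $T\le1$. Let $y_0$ satisfy $\int|y-y_0|^2\mathrm{d}\pi(y)\le4\nu^2$. Suppose that randomized routines $F_l$ satisfy
\begin{equation}\label{eq:force}
\|F_l(y)-\nabla U(y)\|\le\nu2^{-l}\qquad\text{for all $y$ and all $l\ge0$.}
\end{equation}
Fix a Brownian motion $B$ on $(-\infty,0]$. Define $Y_i$ by starting from $y_0$ at time $-5i$ and running stages $q=1,\dots,i$, each of duration $5$. Stage $q$ uses step size $\tau=\kappa^{-2}6^{-q}$ and the update
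\begin{align}
y&\gets y-\tau\widehat F+\sqrt{2T}\,(B_{t+\tau}-B_t),\label{eq:langevin}\\
\widehat F&=F_0(y)+\sum_{l=1}^q\kappa^26^l\,\zeta_l\,\big(F_l(y)-F_{l-1}(y)\big).\nonumber
\end{align}
Here $\zeta_l$ is a fresh Bernoulli variable with mean $\kappa^{-2}6^{-l}$. A term is evaluated only if $\zeta_l=1$, and every call uses fresh randomness. All the $Y_i$ use the same $B$.

\begin{lemma}[Multilevel Langevin]\label{lem:langevin}
There is $Y\sim\pi$ with $\|Y_i-Y\|\le16\nu2^{-i}$ for all $i\ge0$. Every iterate satisfies $\|y-y_0\|\le18\nu$. In expectation, computing $Y_i$ takes at most $7\kappa^26^i$ calls to $F_0$ and at most $7\cdot6^{i-l}$ calls to $F_l$, for $1\le l\le i$.
\end{lemma}

Algorithm \ref{alg:grad} combines these pieces. In it, $x[k,y]$ is the point obtained from $x$ by replacing coordinates $j+1,\dots,k$ with those of $y$ and then $k$-centering. Vectors of different lengths are padded with zeros, and $\lambda\triangleq\lceil\log_2(4\kappa)\rceil$.

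\begin{algorithm}
\caption{Recursive Langevin estimator $\Grad_i(j,x)$}
\label{alg:grad}
\begin{algorithmic}[1]
\Require Accuracy index $i\ge0$, level $j$, and a $j$-centered point $x$.
\Ensure An estimate of $\nabla V_j(x_{\le j})$.
\If{$i=0$ or $j=N$} \textbf{return} $\nabla_{\le j}V(x)$\EndIf
\State Let $m$, $\mathcal I$, $c_k$ and $\bar c$ be as in Lemma \ref{lem:group}.
\Function{$F_l$}{$y$}
\State $F\gets\Grad_{l+\lambda}(m,x[m,y])-\sum_{j<k<m}c_k\Grad_0(k,x[k,y])$
\If{$l>10$ and $\bar c>0$}\Comment{Recursion inside the group}
\State Define $Z'_r\triangleq\Grad_r(K,x[K,y])-\Grad_0(K,x[K,y])$.
\State $F\gets F-\bar c\cdot\ML_{l-10}(Z')$\Comment{One $K$ per copy of $Z'_r-Z'_{r-1}$}
\EndIf
\State \textbf{return} the coordinates of $F$ in $\mathcal I$
\EndFunction
\State Define $Y_l$ by (\ref{eq:langevin}), with $T=T_m$ and $y_0=x_{\mathcal I}$.
\State Define $Z_l$ as the first $j$ coordinates of $\Grad_l(m,x[m,Y_l])$.
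\State \textbf{return} $\ML_{i+6}(Z)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:grad}
Suppose that $1\ge T_{j+1}\ge\dots\ge T_N$ and that $g$ groups meet $\{j+1,\dots,N\}$. For every $j$-centered $x$ and every $i\ge0$,
\[
\|\Grad_i(j,x)-\nabla V_j(x_{\le j})\|\le2\kappa\nu2^{-i},
\]
and the expected number of gradient queries is at most $N(C\kappa^5)^g8^i$.
\end{proposition}
{\it Proof outline.} We use backward induction on $j$. The error bound follows from Lemmas \ref{lem:center}--\ref{lem:langevin}. Calls to the next group multiply the cost by $C\kappa^5$. Calls inside the current group are made at reduced accuracy, and together they use less than half of the claimed budget. The number of levels in a group therefore never enters an exponent. For a complete proof, see Appendix \ref{app:sampler}.

\section{Unordered temperatures}\label{sec:lower}
Lemma \ref{lem:value} holds for all temperatures, so one might expect convexity and smoothness alone to account for Theorem \ref{thm:main}. They do not. In the next result a query returns the value and all derivatives of $V$ at a point, and computation is free.

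\begin{theorem}\label{thm:lower}
Let $M\ge4$ and $J\ge1$ be integers, and let $d=2MJ$. There are level dimensions with $N\le5d^2$, and temperatures alternating between two values of ratio at most $C^Jd^5$, with the following property. For every randomized algorithm making fewer than $(M/2)^J$ queries, there is a $2$-conditioned potential, with $H=\frac23I$ and minimizer $0$, on which the output is at total variation distance at least $4/5$ from $P^\star$.
\end{theorem}

Taking $M=4$ gives a lower bound of $2^{d/8}$ queries. Taking $J=\lceil\log M\rceil$ gives $d^{\Omega(\log d)}$ queries even when the temperature ratio is polynomial in $d$. For ordered temperatures with the same parameters, (\ref{eq:cost}) is polynomial in $d$ in both cases.

\medskip\noindent
{\it Proof outline.} Hot levels act as fair coins and select a path in a binary tree. A cold level settles at the average of two secret vectors, attached to the two children of the current node. The levels form $J$ ranks, and the secrets of one rank are visible only where the cold variables of the next rank are nearly correct. Finding the correct values at one rank requires solving the next rank in more than $M/2$ disjoint subtrees. For a complete proof, see Appendix \ref{app:lower}.

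\section{Arbitrary losses}\label{sec:erm}
We now let $\W_k=\{0,1\}^{N_k}$, which covers nets with finite precision weights, and we make no assumption on the loss.

\begin{theorem}\label{thm:erm}
Let the temperatures be ordered rational numbers of at most $b$ bits, and let $\epsilon\in(0,1)$. There is a function $\Gamma(\omega,w)$ of a binary seed $\omega$ and of $w\in\W$, with seed length and evaluation time polynomial in $N$, $b$ and $\log(1/\epsilon)$, such that the following holds. For every $V:\W\to\R$ and a uniformly random seed, the lexicographically first minimizer of
\[
w\mapsto V(w)-\Gamma(\omega,w)
\]
is within $\epsilon$ of $P^\star$ in total variation.
\end{theorem}
{\it Proof outline.} Attach a suitable independent random variable to every prefix $w_{\le k}$, and let $\Gamma$ be their sum along $w$. The minimizer then has law exactly $P^\star$. The variables are logarithms of positive stable variables of index $T_{k+1}/T_k$, which exist because this ratio is at most $1$. There are exponentially many of them, but a depth-first search finds the minimizer in polynomial space while reading each variable once. They can therefore be replaced by the output of Nisan's generator. For a complete proof, see Appendix \ref{app:erm}.

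\medskip
The function $V-L_s-\Gamma$ does not depend on the training set. Multilevel training is thus, up to an exponentially small error, ordinary empirical risk minimization with a random data-independent regularizer. In particular, if $V$ is given by a circuit, then $P^\star$ can be sampled in randomized polynomial time with an NP oracle, although its definition involves $d$ nested sums.

\begin{proposition}\label{prop:pspace}
For unordered temperatures with ratio polynomial in $N$, and for $V$ given by a circuit, sampling within total variation distance $1/10$ of $P^\star$ is PSPACE-hard.
\end{proposition}

The proof is in Appendix \ref{app:erm}. It follows that Theorem \ref{thm:erm} does not extend to unordered temperatures unless $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathrm{NP}}$.

\begin{remark}\normalfont
The excess risk bounds of \cite{AA19} depend only on the law of the output. For a loss with values in $[0,1]$, the regularized minimizer of Theorem \ref{thm:erm} therefore satisfies the same bounds up to an additive $\epsilon$.
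\end{remark}

\newpage
\appendix
\section{Properties of the value functions}\label{app:value}
\begin{proof}[Proof of Lemma \ref{lem:value}]
(a) The claim is equivalent to the convexity of $V_k-\frac12|\cdot|^2$ together with the concavity of $V_k-\frac\kappa2|\cdot|^2$. Assume both for $k$. The function $\exp(-(V_k-\frac12|x_{<k}|^2)/T_k)$ is log-concave, and so is its integral over $x_k$, by Pr\'ekopa's theorem \cite{Pre73}. For each $x_k$, the function $\exp(-(V_k-\frac\kappa2|x_{<k}|^2)/T_k)$ is log-convex in $x_{<k}$, and so is its integral, by H\"older's inequality. These are the two claims for $k-1$.

By (a), each conditional density in (\ref{eq:density}) has uniformly Gaussian tails around a mode which is a Lipschitz function of the earlier coordinates. Hence all moments used below are finite, and we may differentiate under the integral and integrate by parts.

(b) Differentiating (\ref{eq:value}) gives the case $j=k-1$. The tower property gives the rest.

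(c) By (b), $\E[\partial_kV(X)\mid X_{\le k}]=\partial_kV_k(X_{\le k})$. Given $X_{<k}$, the density of $X_k$ is proportional to $e^{-V_k/T_k}$. Integration by parts in $x_k$ gives
\[
\E\left[\partial_kV_k(X_{\le k})(X_k-b(X_{<k}))\mid X_{<k}\right]=T_k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:center}]
Condition on $X_{\le j}=z$, so that $X-x$ vanishes in the first $j$ coordinates. By strong convexity and Lemma \ref{lem:value}(c),
\[
\|X-x\|^2\le\E\langle\nabla V(X)-\nabla V(x),X-x\rangle\le\sum_{k>j}T_k+\nu\|X-x\|.
\]
The sum is at most $\nu^2$, so $\|X-x\|\le2\nu$. The second claim follows from Lemma \ref{lem:value}(b) with $k=N$, since $\nabla V$ is $\kappa$-Lipschitz.
\end{proof}

\section{Multilevel Monte Carlo tools}\label{app:ml}
We use the two geometric sums
\begin{equation}\label{eq:sums}
\sum_{l=0}^i(3/2)^l\le3\,(3/2)^i,\qquad\sum_{l=0}^i6^{i-l}8^l\le4\cdot8^i .
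\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:ml}]
The mean of $\ML_i$ is $\E Z_i$, which is within $\sigma2^{-i}$ of $\E Z$. The variance of $Z_l-Z_{l-1}$ is at most $9\sigma^24^{-l}$; for $l=0$ this follows from $\|Z_0-\E Z\|\le2\sigma$. Thus the variance of $\ML_i$ is at most
\[
\sum_{l=0}^i9\sigma^24^{-l}6^{l-i}\le27\sigma^24^{-i}.
\]
The error bound follows since $\sqrt{28}<6$. The cost bound is the second sum in (\ref{eq:sums}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:langevin}]
Let $Y(t)$, $t\le0$, be the stationary solution of
\[
\mathrm{d}Y(t)=-\nabla U(Y(t))\,\mathrm{d}t+\sqrt{2T}\,\mathrm{d}B_t,
\]
and let $Y\triangleq Y(0)$. Integration by parts gives $\|\nabla U(Y(t))\|^2\le\kappa TN\le\kappa\nu^2$.

Consider a step of stage $q$ from time $t$ to $t+\tau$, and put $e_q\triangleq\nu2^{-q}$. Since $\tau\kappa\le1$, for $t\le t'\le t+\tau$ we have
\[
\|Y(t')-Y(t)\|\le\tau\sqrt\kappa\,\nu+\sqrt{2\tau}\,\nu\le3\nu\sqrt\tau .
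\]
Therefore $r\triangleq\int_t^{t+\tau}(\nabla U(Y(t'))-\nabla U(Y(t)))\,\mathrm{d}t'$ satisfies $\|r\|\le3\kappa\nu\tau^{3/2}\le3\tau e_q$.

Given the current iterate $y$, the mean of $\widehat F$ telescopes to $\E F_q(y)$. We may thus write $\widehat F=\nabla U(y)+b+\eta$, where $|b|\le e_q$ and $\eta$ has mean zero given $y$ and the whole path of $(B,Y(\cdot))$. The terms of $\widehat F$ are conditionally independent, so by (\ref{eq:force}) and (\ref{eq:sums}),
\[
\tau\|\eta\|^2\le\tau\sum_{l=0}^q\kappa^26^l\cdot9\nu^24^{-l}\le27e_q^2 .
\]
Let $\Delta\triangleq y-Y(t)$, and let $\Delta'$ be the same difference after the step. Then
\[
\Delta'=\Delta-\tau\big(\nabla U(y)-\nabla U(Y(t))\big)-\tau b+r-\tau\eta .
\]
The map $y\mapsto y-\tau\nabla U(y)$ is $(1-\tau/2)$-Lipschitz, and $\eta$ is orthogonal to the other terms. Using convexity of the square,
\begin{align*}
\|\Delta'\|^2&\le\big((1-\tau/2)\|\Delta\|+4\tau e_q\big)^2+27\tau e_q^2\\
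&\le(1-\tau/2)\|\Delta\|^2+59\tau e_q^2 .
\end{align*}
Initially $\|\Delta\|\le2\nu\le16e_0$. If $\|\Delta\|\le16e_{q-1}$ at the start of stage $q$, then after its $5/\tau$ steps
\[
\|\Delta\|^2\le\big(1024\exp(-5/2)+118\big)e_q^2\le256e_q^2 .
\]
This proves the first claim. The same recursion gives $\|\Delta\|\le16\nu$ at every step, and so $\|y-y_0\|\le18\nu$.

Stage $q$ has $5\kappa^26^q$ steps. For $1\le l\le q$ it evaluates the $l$th difference $5\cdot6^{q-l}$ times in expectation. The routine $F_l$ occurs in differences $l$ and $l+1$, and $F_0$ is also called once in every step. The stated counts follow from $\sum_{q\le i}6^q\le\frac65\,6^i$.
\end{proof}

The time grid of $Y_i$ refines that of $Y_{i-1}$. Hence the two can be simulated jointly from the Brownian increments on the finer grid.

\section{Proofs for the sampler}\label{app:sampler}
\begin{proof}[Proof of Proposition \ref{prop:grad}]
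Every recursive call has a larger level than its caller, so we may use backward induction on $j$, for all $i$ at once. If $j=N$, the output is exact. If $i=0$, Lemma \ref{lem:center} applies. Both cases take one query. Now let $j<N$, $i\ge1$ and $z=x_{\le j}$.

\emph{Error.} We first check (\ref{eq:force}) for the function $U$ in (\ref{eq:U}). By induction and the choice of $\lambda$, the estimate of $\nabla V_m$ in $F_l$ has error at most $\frac12\nu2^{-l}$. For $l\le10$, the estimate of $\sum_kc_k\nabla V_k$ has error at most $2\delta\kappa\nu=2^{-14}\nu\le\frac12\nu2^{-l}$, by Lemma \ref{lem:center}. For $l>10$ and $\bar c>0$, apply Lemma \ref{lem:ml} with $\sigma=2\kappa\nu$ and
\[
Z'=\nabla V_K(z,y_{\le K})-\Grad_0(K,x[K,y]).
\]
The error of the estimate of $\sum_kc_k\nabla V_k$ is then at most $\delta\cdot12\kappa\nu2^{10-l}=\frac38\nu2^{-l}$. This proves (\ref{eq:force}).

By Lemmas \ref{lem:center} and \ref{lem:group}, the other hypotheses of Lemma \ref{lem:langevin} hold, with $\pi$ the conditional law of $X_{\mathcal I}$. Let $Z\triangleq\nabla_{\le j}V_m(z,Y)$. By Lemma \ref{lem:value} and induction,
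\[
\E Z=\nabla V_j(z),\qquad\|Z-\E Z\|\le2\kappa\nu,\qquad\|Z_l-Z\|\le(2+16)\kappa\nu2^{-l}.
\]
Lemma \ref{lem:ml} bounds the error of $\ML_{i+6}(Z)$ by $108\kappa\nu2^{-i-6}\le2\kappa\nu2^{-i}$.

\emph{Cost of centering.} A gradient step of size $1/\kappa$ on the coordinates after $k$ multiplies $|\nabla_{>k}V|$ by at most $1-1/\kappa$. In the computation of $x[k,y]$, this norm starts at no more than $\nu+\kappa|y-x_{\mathcal I}|$. The computation therefore takes at most $2+\kappa\log(1+\kappa|y-x_{\mathcal I}|/\nu)$ queries. Every iterate has $\|y-x_{\mathcal I}\|\le18\nu$, and the coins which decide the calls at a step are independent of the iterate. By Jensen's inequality, the points $x[k,y]$ and the vectors $\Grad_0(k,x[k,y])$ needed in one call to $F_l$ have total expected cost at most $P\triangleq CN\kappa\log\kappa$.

\emph{Total cost.} Define
\[
\gamma_0\triangleq1,\qquad\alpha_g\triangleq P+512\kappa^3\gamma_{g-1},\qquad\gamma_g\triangleq58\cdot8^7\kappa^2\alpha_g .
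\]
We show that the expected cost is at most $\gamma_g8^i$. Calls at level $m$ involve $g-1$ groups, and calls at levels $j<k<m$ involve $g$ groups. We have $8^\lambda\le512\kappa^3$, and a copy of $Z'_r-Z'_{r-1}$ costs at most $2\gamma_g8^r$ by induction. Hence a call to $F_l$ costs at most
\[
\alpha_g8^l+\mathbf 1\{l>10\}\,8^{-9}\gamma_g8^l .
\]
By Lemma \ref{lem:langevin} and (\ref{eq:sums}), $Y_l$ costs at most $(28\kappa^2\alpha_g+28\cdot8^{-9}\gamma_g)8^l$. There is no factor $\kappa^2$ in the second term, because $F_0$ makes no recursive call inside the group. Passing from $Y_l$ to $Z_l$ adds at most $\alpha_g8^l$, and a copy of $Z_l-Z_{l-1}$ costs at most twice the resulting bound. By Lemma \ref{lem:ml}, the total is at most
\[
8\cdot8^{i+6}\left(29\kappa^2\alpha_g+28\cdot8^{-9}\gamma_g\right)=\left(\tfrac12+\tfrac{28}{64}\right)\gamma_g8^i\le\gamma_g8^i .
\]
Finally, $\gamma_g\le C\kappa^5(N+\gamma_{g-1})$, which gives $\gamma_g\le N(C\kappa^5)^g$.
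\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Make the reductions at the start of Section \ref{sec:alg}, so that the lowest temperature is now called $T_N$. Let $\eta\triangleq\epsilon/(12N)$. We generate the coordinates in order, and show that for every prefix the next coordinate has a law within $6\eta$ of the correct conditional law.

At step $k$, replace $V(\cdot)$ by $V(\sqrt{T_k}\,\cdot)/T_k$ and divide all temperatures by $T_k$. This rescales $X$, preserves the Hessian bounds and makes $T_k=1$. Let $x$ be a $(k-1)$-centered point whose first $k-1$ coordinates are the ones already generated.

\emph{Raising very low temperatures.} Let $\theta\triangleq\eta/(N\kappa)$ and $T'_l\triangleq\max\{T_l,\theta\}$, and denote the corresponding value functions by $V'_l$. Let $m\ge k$ be the last index with $T_m\ge\theta$. For $z\in\R^m$, if $y^\circ$ minimizes $V(z,\cdot)$, then
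\[
\tfrac12|y-y^\circ|^2\le V(z,y)-V(z,y^\circ)\le\tfrac\kappa2|y-y^\circ|^2 .
\]
Apply the monotone recursion (\ref{eq:value}) to these bounds. It follows that $V_m(z)-\min_yV(z,y)$ stays in a fixed interval of length $\frac12\sum_{l>m}T_l\log\kappa\le\eta/2$. The same holds for $V'_m$. Thus $\osc(V_m-V'_m)\le\eta$, and hence $\osc(V_k-V'_k)\le\eta$. At a cost of $\eta$ in total variation, we may sample from the density proportional to $e^{-f}$, where $f(t)\triangleq V'_k(x_{<k},t)$.

The ratio of the extreme temperatures among $T'_{k+1},\dots,T'_N$ is at most $\min\{T_1/T_N,1/\theta\}$. This is at most $R^6$, because $N\kappa/\epsilon\ge2$. The first temperatures of successive groups decrease by a factor of at least $1-\delta$, and equal temperatures lie in the same group. The number of groups therefore satisfies
\begin{equation}\label{eq:groups}
g\le\min\{d,\ 1+6\delta^{-1}\log R\}.
\end{equation}

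\emph{Sampling one coordinate.} Let $\rho\triangleq2\nu/\sqrt\eta$. By Lemma \ref{lem:center} and Chebyshev's inequality, restricting to the interval $[x_k-\rho,x_k+\rho]$ costs at most $\eta$. Divide this interval into $\lceil4\kappa\rho^2/\eta\rceil$ equal cells. At the left endpoint $t$ of each cell, replace $x_k$ by $t$, $k$-center the point, and estimate $f'(t)$ by the last coordinate of $\Grad_i(k,\cdot)$ for the temperatures $T'$. Here $i$ is the least integer with $2\kappa\nu2^{-i}\le\eta/(2\rho)$.

Let $\tilde f$ be the continuous piecewise linear function with these slopes. Its additive constant is irrelevant, so for the analysis let it agree with $f$ at the left end. The derivative $f'$ is $\kappa$-Lipschitz and each cell has length at most $\eta/(2\kappa\rho)$. Hence
\[
\E\sup|f-\tilde f|\le2\rho\left(\frac\eta{2\rho}+\frac\eta{2\rho}\right)=2\eta .
\]
We sample exactly from the piecewise exponential density proportional to $e^{-\tilde f}$. This costs at most $\E\osc(f-\tilde f)\le4\eta$. The error of the step is at most $6\eta$, and the error of all $N$ steps is at most $\epsilon/2$.

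\emph{Running time.} The number of cells and $8^i$ are polynomial in $N\kappa/\epsilon$. By Proposition \ref{prop:grad}, the calls to $\Grad$ use at most $(N\kappa/\epsilon)^C\kappa^{Cg}$ queries in expectation. The starting point is centered for step $1$. Centering at a grid point takes $O(\kappa\log(\kappa/\eta))$ queries. Centering for step $k+1$, in its own units, takes $O(\kappa\log(\kappa/\eta)+\kappa\log(T_k/T_{k+1}))$ queries. Every Langevin step makes at least one query, and all accuracy indices are at most $i+Cg\log\kappa$, so the arithmetic per query is polynomial in $N\kappa/\epsilon$. Finally, stop the algorithm if it exceeds $2/\epsilon$ times the bound on its expected cost. This adds at most $\epsilon/2$ to the error, and (\ref{eq:groups}) gives (\ref{eq:cost}).
\end{proof}

\section{Proof of the query lower bound}\label{app:lower}
\paragraph{The potential}
Let $m\triangleq64J$. The levels are, in order, $u_1,\xi_1,u_2,\xi_2,\dots,u_{MJ},\xi_{MJ}$. Each $u_t\in\R^m$ has temperature $T_{\mathrm c}$ and each $\xi_t\in\R$ has temperature $T_{\mathrm h}\ge1$. Thus $N\le65MJ^2\le5d^2$. An index $t$ has \emph{rank} $r$ if $(r-1)M<t\le rM$, and $u^{(r)}\in\R^{Mm}$ collects the $u_t$ of rank $r$. The \emph{address} of a point is the string $b=b(\xi)$ with $b_t=\mathbf 1\{\xi_t>0\}$.

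To each nonempty binary string $\sigma$ of length at most $MJ$, attach an independent uniform \emph{secret} $g(\sigma)\in\{\pm(Mm)^{-1/2}\}^m$. With $t$ ranging over rank $r$, define
\[
g_r(b)\triangleq\big(g(b_{\le t})\big)_t,\qquad v_r(b)\triangleq\left(\frac{g(b_{<t}0)+g(b_{<t}1)}2\right)_t .
\]
Then $|g_r(b)|=1$ and $|v_r(b)|\le1$. Fix three smooth functions on $\R$:
\begin{itemize}
\item a bounded $\varphi$, equal to the identity on $[-2,2]$, with $|\varphi'|\le1$ and $|\varphi''|\le\frac1{20}$;
\item $\psi$ with values in $[0,1]$, equal to $1$ on $(-\infty,\frac1{100}]$ and to $0$ on $[\frac1{36},\infty)$;
\item $\chi_0$ with values in $[0,1]$, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$.
\end{itemize}
For $\rho\le\frac12$ and $\ell>0$ chosen below, let $A_r\triangleq\rho^{J-r}$ and $\chi(\xi)\triangleq\prod_t\chi_0(\xi_t/\ell)$. Define the \emph{locks} $\Psi_r\triangleq\psi(|u^{(r)}/A_r-v_r(b)|^2)$ for $r\le J$, and $\Psi_{J+1}\triangleq1$. Lock $r\le J$ is \emph{open} at a point if $|u^{(r)}/A_r-v_r(b)|\le\frac16$. Set
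\begin{align}
\Phi_b(u)&\triangleq\sum_{r=1}^JA_r^2\,\varphi\left(\frac{\langle u^{(r)},g_r(b)\rangle}{A_r}\right)\Psi_{r+1},\label{eq:Phi}\\
V(u,\xi)&\triangleq\tfrac12|u|^2+\tfrac12|\xi|^2-\chi(\xi)\Phi_{b(\xi)}(u).\nonumber
\end{align}
The function $V$ is smooth, since $\chi$ vanishes near every point where the address changes. For the same reason $\nabla V(0)=0$.

The Hessian of the $r$th term of (\ref{eq:Phi}) has norm at most $\frac1{20}+C\rho$. Terms whose indices have the same parity involve disjoint variables. Hence $\|\nabla^2\Phi_b\|_2\le\frac16$ for a small universal $\rho$, which we fix. We also have $|\Phi_b|\le C$, $|\nabla\Phi_b|\le C$, $|\nabla\chi|\le C\sqrt d/\ell$ and $\|\nabla^2\chi\|_2\le Cd/\ell^2$. Taking $\ell$ to be a large universal multiple of $\sqrt d$ gives $\frac23I\preceq\nabla^2V\preceq\frac43I$.

\begin{lemma}\label{lem:opens}
Let $T_{\mathrm c}=A_1^2/(C_1N)$ and $T_{\mathrm h}=C_1^2d^3/A_1^4$, where $C_1$ is a large universal constant. For every choice of the secrets, a sample from $P^\star$ opens lock $1$ with probability at least $9/10$.
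\end{lemma}
\begin{proof}
The difference between $V$ and $\frac12|\cdot|^2$ has oscillation at most $C$, so the same is true of every value function. Given all earlier variables, the law of $\xi_t$ is therefore within $C/T_{\mathrm h}$ of $\mathcal N(0,T_{\mathrm h})$ in total variation. It follows that
\begin{equation}\label{eq:hot}
\big|\E[2b_t-1\mid\text{earlier variables}]\big|\le\frac C{T_{\mathrm h}},\qquad\pr[\chi\ne1]\le\frac{Cd^{3/2}}{\sqrt{T_{\mathrm h}}}.
\end{equation}
Let $u^\star\triangleq(A_rv_r(b))_r$ and $\Delta\triangleq u-u^\star$. The block $u^\star_t$ depends only on $\xi_{<t}$. By Lemma \ref{lem:value}(c), which is invariant under rescaling, $\E\langle\nabla_uV(u,\xi),\Delta\rangle\le NT_{\mathrm c}$. Strong convexity gives
\begin{equation}\label{eq:stability}
\tfrac23\|\Delta\|^2\le NT_{\mathrm c}-\E\langle\nabla_uV(u^\star,\xi),\Delta\rangle .
\end{equation}
At $u^\star$ every lock equals $1$ and has zero gradient, and every argument of $\varphi$ lies in $[-1,1]$. Hence
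\[
\nabla_{u^{(r)}}V(u^\star,\xi)=A_r(v_r-g_r)+A_r(1-\chi)g_r .
\]
Block $t$ of $v_r-g_r$ equals $(2b_t-1)(g(b_{<t}0)-g(b_{<t}1))/2$. It is the sign of $\xi_t$ times a vector of norm at most $M^{-1/2}$ which is determined by the variables before $\xi_t$. The block $\Delta_t$ is also determined by those variables. Since $\sum_rA_r^2\le2$, (\ref{eq:hot}) and the Cauchy--Schwarz inequality bound the absolute value of the expectation in (\ref{eq:stability}) by
\[
C\left(T_{\mathrm h}^{-1}+\pr[\chi\ne1]^{1/2}\right)\|\Delta\|.
\]
Therefore $\|\Delta\|^2\le C(NT_{\mathrm c}+d^{3/2}T_{\mathrm h}^{-1/2})\le A_1^2/360$ for large $C_1$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Use the temperatures of Lemma \ref{lem:opens}, whose ratio is at most $C^Jd^5$. Fix the random bits of an algorithm which makes fewer than $(M/2)^J$ queries, and regard its output as one more query.

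\emph{A simulated oracle.} The oracle keeps a set of revealed strings, initially empty. For a query with address $b$, call lock $r\le J$ \emph{available} if, for more than $M/2$ indices $t$ of rank $r$, both $b_{<t}0$ and $b_{<t}1$ were revealed before the query. Lock $J+1$ is always available. For every $r\ge1$ such that lock $r+1$ is available, the oracle reveals the following strings and their secrets:
\begin{itemize}
\item $b_{\le t}$, for all $t$ of rank $r$;
\item $b_{<t}0$ and $b_{<t}1$, for all $t$ of rank $r+1$, if $r<J$.
\end{itemize}
It then answers the query using only these terms $r$ of (\ref{eq:Phi}). The answer is a function of revealed secrets, and which strings are revealed depends only on the addresses of the queries. Hence, given the transcript, the unrevealed secrets are independent and uniform.

\emph{Unavailable locks are not open.} Suppose that lock $r$ is unavailable for a query. At least $M/2$ blocks of $v_r(b)$ involve an unrevealed secret. Choose one such secret in each of these blocks, and condition on the past transcript and on all other secrets. Then $n'\ge Mm/2$ coordinates of $v_r(b)$ are independent, and each is uniform on two values at distance $(Mm)^{-1/2}$. With probability at least $\frac12$, each of them differs from the corresponding coordinate of $u^{(r)}/A_r$ by at least $\frac12(Mm)^{-1/2}$. If the lock is open, then this happens for at most $Mm/9<n'/4$ of them. By Hoeffding's inequality, the lock is open with probability at most $e^{-n'/8}\le e^{-4MJ}$.

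A union bound shows that, except with probability $JM^Je^{-4MJ}<\frac1{10}$, no query opens an unavailable lock. In that case all the omitted terms vanish near the queried points, so the simulated run coincides with the true run.

\emph{Lock $1$ is never available.} We claim that if lock $r\le J$ is available for a query whose address starts with a string $\sigma$ of length $(r-1)M$, then at least $(M/2)^{J+1-r}$ earlier queries have addresses starting with $\sigma$.

Consider the first such query, and let $b$ be its address. Before it, strings of rank $r$ extending $\sigma$ were revealed only as prefixes of addresses for which lock $r+1$ was available. So for more than $M/2$ indices $t$ of rank $r$, there is an earlier query, with lock $r+1$ available, whose address first differs from $b$ at $t$. These addresses have distinct prefixes of length $rM$. If $r=J$, this proves the claim. If $r<J$, backward induction gives at least $(M/2)^{J-r}$ earlier queries below each of these prefixes, which proves it again.

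By the claim with $r=1$, lock $1$ is unavailable for the output. The true output therefore opens lock $1$ with probability at most $\frac1{10}$ over the secrets. Averaging over the random bits of the algorithm, we find a choice of secrets for which this probability is at most $\frac1{10}$. Together with Lemma \ref{lem:opens}, this gives a total variation distance of at least $\frac45$.
\end{proof}

\section{Proofs for arbitrary losses}\label{app:erm}
For $\alpha\in[0,1]$ and $u,u'\in(0,1)$, with the convention $0\log0=0$, define
\begin{align*}
\Xi_\alpha(u,u')\triangleq{}&\alpha\log\sin(\alpha\pi u)+(1-\alpha)\log\sin((1-\alpha)\pi u)\\
&-\log\sin(\pi u)-(1-\alpha)\log\log(1/u').
\end{align*}
Let $u,u'$ be independent and uniform. Then $\Xi_0$ is a standard Gumbel variable. By Kanter's representation \cite{Kan75}, for $0<\alpha\le1$ the variable $S=\exp(\Xi_\alpha/\alpha)$ satisfies $\E e^{-tS}=e^{-t^\alpha}$ for $t\ge0$. So if $\gamma$ is an independent standard Gumbel variable, then
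\begin{equation}\label{eq:gumbel}
\pr[\alpha\gamma+\Xi_\alpha\le t]=\E\exp\left(-Se^{-t/\alpha}\right)=\exp(-e^{-t}).
\end{equation}
Set $T_{d+1}\triangleq0$. To every prefix $v=w_{\le k}$ with $1\le k\le d$, attach an independent variable $G(v)\triangleq T_k\Xi_{T_{k+1}/T_k}$. The following is the nested logit representation \cite{McF78,Car97}, whose proof we include for completeness.

\begin{lemma}\label{lem:logit}
The maximizer of $-V(w)+\sum_{k=1}^dG(w_{\le k})$ has law $P^\star$. It exceeds all other values by more than $t$ with probability at least $e^{-t/T_d}$.
\end{lemma}
\begin{proof}
For a prefix $v$ of length $k$, let $\mathsf M(v)$ be the maximum of $-V(w)+\sum_{l\ge k}G(w_{\le l})$ over all $w$ extending $v$. We show by backward induction that $\mathsf M(v)$ has the law of $-V_k(v)+T_k\gamma$, and that the maximizer is independent of $\mathsf M(v)$ with law $P^\star(\cdot\mid v)$. This is immediate for $k=d$.

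Assume the claim for the children $v'$ of $v$. By the standard properties of independent Gumbel variables, $\max_{v'}\mathsf M(v')$ has the law of $-V_k(v)+T_{k+1}\gamma$. The winning child is independent of this maximum, and has probabilities proportional to $e^{-V_{k+1}(v')/T_{k+1}}$. The maximizers below the children are independent of all the $\mathsf M(v')$. Adding $G(v)$ and using (\ref{eq:gumbel}) completes the step. The same argument at the root gives the first statement.

For the second, condition on the variables attached to proper prefixes. What remains is a maximization with independent Gumbel noise of scale $T_d$. If $w$ wins with probability $p_w$, then it wins by more than $t$ with probability
\[
\frac{p_we^{-t/T_d}}{p_we^{-t/T_d}+1-p_w}\ge p_we^{-t/T_d}.
\]
Summing over $w$ finishes the proof.
\end{proof}

We use Nisan's generator \cite{Nis92} in the following form. For every integer $\Sigma\ge 1$ there is a map from seeds of $O(\Sigma^2)$ bits to sequences of $2^\Sigma$ blocks of $\Sigma$ bits. Each block can be computed from the seed and its index in time polynomial in $\Sigma$. For every branching program with at most $2^\Sigma$ states per step which reads the blocks once and in order, the acceptance probabilities under a uniform seed and under uniform blocks differ by at most $2^{-\Sigma}$.

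\begin{proof}[Proof of Theorem \ref{thm:erm}]
We first round the variables $G(v)$. There are at most $2^{N+1}$ prefixes. Let $\eta\triangleq\epsilon2^{-N-5}$. Except with probability $\epsilon/4$, all the underlying uniform variables lie in $[\eta,1-\eta]$. On the corresponding square, $\Xi_\alpha$ and its gradient are bounded by $C/\eta$, uniformly in $\alpha$. Hence, for some $B$ polynomial in $N$, $b$ and $\log(1/\epsilon)$, the first $B$ bits of the two uniform variables determine a $B$-bit fixed-point number $\widetilde G(v)$ within $\epsilon T_d/(8d)$ of $G(v)$. This number is computable in polynomial time. We clip the arguments to $[\eta,1-\eta]$ so that it is always defined.

Rounding does not change the maximizer if the latter wins by more than $\epsilon T_d/4$. By Lemma \ref{lem:logit}, this fails with probability at most $\epsilon/4$. The maximizer of the rounded objective is thus within $\epsilon/2$ of $P^\star$.

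Now list the prefixes in depth-first lexicographic order and assign one block of random bits to each. Fix $V$ and a set $E\subseteq\W$. A branching program can decide whether the first maximizer of the rounded objective lies in $E$, while reading each block once. It stores the numbers $\widetilde G$ on the current path, the best $w$ found so far, and the sum of the $\widetilde G$ along that $w$. The function $V$ and the set $E$ are built into its transitions and take no memory. The state therefore has $O(dB+N)$ bits.

Apply Nisan's generator with $\Sigma=\lceil C(dB+N+\log(1/\epsilon))\rceil$. Let $\Gamma(\omega,w)$ be $\sum_k\widetilde G(w_{\le k})$, computed from the blocks generated by $\omega$. The probability of every set $E$ changes by at most $\epsilon/2$. The position of a prefix in the list is computable in polynomial time, and so is $\Gamma$. The construction does not depend on $V$.
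\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pspace}]
Every language in PSPACE has a public-coin interactive proof \cite{Sha92}. From an instance we thus obtain in polynomial time a circuit $\mathrm{Acc}(w_2,\dots,w_N)\in\{0,1\}$ on a sequence of bits, each of which is either chosen by the prover or is a fair coin. The optimal acceptance probability $p$ is at least $0.9$ for members of the language and at most $0.1$ otherwise.

Add a first bit $w_1$. Let $V=-\mathrm{Acc}$ if $w_1=1$, and $V=-\frac12$ if $w_1=0$. Make each bit a level. Give $w_1$ and the bits of the prover temperature $1/(100N)$, and give the coins temperature $100N$. All value functions have oscillation at most $1$.

At a cold level, (\ref{eq:value}) is within $1/(100N)$ of the smaller of the two values. At a hot level, by Hoeffding's lemma, it is within $1/(800N)$ of their average minus the constant $100N\log2$. These constants are the same for both values of $w_1$. Hence $V_1(1)-V_1(0)$ is within $0.02$ of $\frac12-p$. Under $P^\star$, the bit $w_1$ therefore indicates membership with probability at least $1-e^{-38}$. A sample within total variation distance $1/10$ decides the instance with probability greater than $2/3$.
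\end{proof}

\end{document}
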